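# Sharp Endpoint Errors for Adaptive Ensemble Conditional Score Filtering in Fixed and High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive ensemble conditional score filter (AECSF) of Zhang et al. drives $J$ reverse-diffusion particles with $M$ shared proposals. Its endpoint theorem controls the sampling error through accumulated score errors. We determine the endpoint error in two regimes where that bound is loose. In fixed dimension with bounded proposals, the output law is within $C/M$ of the numerical reference in total variation and in $W_2$. This rate is optimal, while the earlier bound can be of order $M^{-1/2}$. In dimension $d\gg\log M$, under smoothness and concentration conditions, the output instead approaches a weighted time average of one Langevin chain. The $W_2$ distance is $O((d\log M)^{1/4})$ for $M\ge2J$, with an extra factor $\sqrt J$ for $M=J$, and the exponent of $d$ is optimal. For smooth strongly log-concave posteriors in high dimension, this gives per-coordinate error $\varepsilon$ with a fixed ensemble and a dimension-independent number of steps. On the same runs, the earlier bound stays above a positive constant per coordinate.

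## 1 Introduction

An ensemble filter must approximate a posterior with a number of members that is often far below the state dimension. AECSF (Zhang et al., 2026) does this by reverse diffusion. Each reverse particle estimates its score from a common set of weighted proposals. The proposals move by Langevin steps, and the reverse particles influence their resampling.

The main theorem of Zhang et al., their Theorem C.4, compares the output with a numerical reference that integrates over the proposals exactly. It bounds the difference by a weighted sum of root-mean-square score errors. Their quantitative estimate of these errors, Proposition C.2, assumes bounded proposals. It has terms of order $\epsilon^{-d}/M$ and $\epsilon^2$ in mean square, so it gives at best the rate $M^{-1/(d+2)}$. Their endpoint consistency results send $M$ to infinity at fixed $d$. Their Lorenz–96 experiment, however, has $M=J=20$ and $d=10{,}000$.

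Better score estimates would not close these gaps. For large $M$, the leading score error averages out of the output law. For large $d$, the accumulated score error stays large even when the output is accurate. We therefore study the output law directly. The paper has three results.

- For bounded proposals, we prove the optimal rate $1/M$, uniformly in $J$ and in the move kernels (Theorem 1).
- In high dimension, we show that guided resampling makes each reverse particle follow one lineage of proposals. This identifies the endpoint error up to a lower-order term, with no Lipschitz assumption on the reverse drift (Theorem 2).
- We deduce a guarantee relative to the posterior itself, including Langevin bias, Euler error and retained noise. We also prove that Theorem C.4 cannot give this guarantee (Corollary 3).

## 2 Related Work

The ensemble score filter estimates scores from forecast samples (Bao et al., 2024). Wang et al. (2026) analyze training-free diffusion with a fixed Gaussian mixture. Andersson and Zhao (2026) derive a Wasserstein bound for a fixed weighted sample from an assumed score-error rate. Young et al. (2026) give each diffusion sample its own auxiliary particle system and bound the sampling error through the mean-square score error. In AECSF the proposals are shared, and they move toward a target that does not depend on the reverse particles.

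Bias of order $1/M$ is classical for Feynman–Kac particle systems (Del Moral et al., 2007). Theorem 1 uses the same cancellation in ratio estimators, together with the corrected-sampling identity and selection bound of Zhang et al. The added step is a change of measure that removes the feedback between a reverse particle and its own score estimate.

Importance weights collapse in high dimension (Bengtsson et al., 2008). Likewise, diffusion with a fixed empirical score collapses onto one data point (Biroli et al., 2024). Theorem 2 concerns points that move, branch and die, so we must also show that the selected lineage survives and remains selected. We borrow Gaussian integration by parts for Gibbs weights from spin-glass theory (Talagrand, 2011). We also use the principle that a selection of small entropy creates little bias (Russo and Zou, 2016).

## 3 The Filtering Problem and the Shared-Proposal Sampler

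Fix one assimilation cycle on $\mathbb R^d$. Let $p$ be the forecast density used by the algorithm, $g>0$ the likelihood, and $\pi\propto pg$ the posterior. At time $\tau$, noising maps $z$ to $\mathcal N(a_\tau z,\sigma_\tau^2I)$. On the grid $1=\theta_1>\dots>\theta_{K+1}=0$, write $a_k=a_{\theta_k}$, $\sigma_k=\sigma_{\theta_k}$ and $\varrho_k=1-\theta_k$. Set
$$
G_k=g^{\varrho_k-\varrho_{k-1}},\qquad
\phi_k(x,z)=e^{-|x-a_kz|^2/(2\sigma_k^2)},\qquad
F_k(x,z)=\phi_k(x,z)g(z)^{1-\varrho_k}.
$$

**Proposal updates.** Stage 1 uses initial proposals $z_1^m$ with weights $W_1^m=1/M$. Each stage $k\ge2$ has three steps. All weights are normalized over the proposal index.

1. Set $\omega_k^m\propto W_{k-1}^mG_k(z_{k-1}^m)$.
2. If resampling is scheduled, set
$$
r_k^{jm}\propto\omega_k^m\phi_k(X_{k-1}^j,z_{k-1}^m),\qquad s_k^m=\frac1J\sum_jr_k^{jm}.
$$
Divide $[0,M]$ into consecutive intervals of lengths $Ms_k^m$. Slot $\ell$ draws a uniform point in the stratum $[\ell-1,\ell]$. Its parent is the index $m$ whose interval contains that point, and $W_k^\ell\propto\omega_k^m/s_k^m$. Without resampling, the parent of $\ell$ is $\ell$ and $W_k^\ell=\omega_k^\ell$.
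3. Draw $z_k^\ell$ from a Markov kernel $Q_k$ started at the parent's location.

**Reverse updates.** At every stage,
$$
c_k^{jm}\propto W_k^mF_k(X_{k-1}^j,z_k^m),\qquad
D_k^j=\sum_mc_k^{jm}z_k^m,\qquad
X_k^j=A_kX_{k-1}^j+B_kD_k^j+\sqrt{\alpha_k}\,\xi_k^j. \tag{1}
$$
The $\xi_k^j$ are standard Gaussian. The initial proposal ensemble, the initial reverse ensemble and all fresh noises are independent. With $\delta_k=\theta_k-\theta_{k+1}$ and $f_\tau=\partial_\tau\log a_\tau$, the Euler scheme of Zhang et al. has
$$
\alpha_k=\delta_k(\partial_\tau\sigma_\tau^2-2f_\tau\sigma_\tau^2)\big|_{\theta_k},\qquad
A_k=1-\delta_kf_{\theta_k}-\frac{\alpha_k}{\sigma_k^2},\qquad
B_k=\frac{\alpha_ka_k}{\sigma_k^2}. \tag{2}
$$
Our theorems also allow other coefficients with $B_k,\alpha_k>0$. The *schedule* means $K$, all these scalar parameters, the resampling stages, and any Langevin step size and step counts.

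Unrolling (1) gives
$$
X_k^j=\sum_{i\le k}\gamma_{ki}D_i^j+N_k^j,\qquad \gamma_{ki}=B_i\prod_{l=i+1}^kA_l, \tag{3}
$$
where $N_0^j=X_0^j$ and $N_k^j=A_kN_{k-1}^j+\sqrt{\alpha_k}\xi_k^j$. An omitted member index is chosen uniformly and independently. We write $\|\cdot\|_2$ for the $L^2$ norm of a random vector.

**The earlier bound.** Define
$$
\Gamma_1=\frac1M\sum_m\delta_{z_1^m},\qquad
\Gamma_k(f)=\Gamma_{k-1}(G_kQ_kf),\qquad
D_k^R(x)=\frac{\Gamma_k(zF_k(x,\cdot))}{\Gamma_k(F_k(x,\cdot))}.
$$
The reference particle $Y^j$ starts at $X_0^j$ and follows (1) with the same noise, using $D_k^R(Y_{k-1}^j)$ in place of $D_k^j$. Theorem C.4 and its proof give
$$
\|X_K-Y_K\|_2\le\mathcal S:=\sum_kw_kq_k,\qquad
W_2(\mathcal L(X_K),\pi)\le\mathcal S+W_2(\mathcal L(Y_K),\pi). \tag{4}
$$
Here $q_k$ is the root-mean-square difference between the estimated and reference scores at the actual particles. The weight $w_k$ is $\alpha_k$ times the product of the later Lipschitz constants of the reference update. Zhang et al. condition on the initial proposals. When these are random, $\mathcal S$ denotes the root mean square of their sum.

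## 4 The Endpoint Error of AECSF

### 4.1 Increasing the number of proposals at fixed dimension

We first take bounded proposals, as in Proposition C.2 of Zhang et al. Moves followed by clipping to fixed state bounds are included.

**Theorem 1 (optimal rate in the number of proposals).** *Suppose the initial proposals are deterministic points of the ball $\{|z|\le R\}$, each $Q_k$ preserves this ball, and $|\log g|\le R$ on it. Suppose $\mathbb E\exp(|X_0^j|^2/R^2)\le2$ for every $j$. Then, for all $M,J\ge1$,*
$$
\mathrm{TV}\big(\mathcal L(X_{0:K}),\mathcal L(Y_{0:K})\big)+W_2\big(\mathcal L(X_K),\mathcal L(Y_K)\big)\le\frac CM.
$$
*The constant depends only on $d$, $R$ and the schedule.*

Thus $C/M$ replaces $\mathcal S$ in the second inequality of (4). The initial reverse particles may be dependent. Appendix A gives the proof, and Section 5.1 shows that the rate is optimal.

### 4.2 Following one lineage in high dimension

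We now work on all of $\mathbb R^d$. Let $Q_k$ consist of $n_k$ unadjusted Langevin steps
$$
z\mapsto z+\tfrac h2b_k(z)+\sqrt h\,\zeta,\qquad b_k=\nabla\log(pg^{\varrho_k}),\qquad\zeta\sim\mathcal N(0,I).
$$
As in Zhang et al., $n_1=n_K=0$ and $n_k\ge1$ otherwise. Let $(Z_k)$ be a single Markov chain with these kernels and $Z_1\sim\mathcal L(z_1^1)$. It is neither weighted nor resampled. Taking it independent of $N_K$, define
$$
\bar X=\sum_{k=1}^K\gamma_{Kk}Z_k+N_K. \tag{5}
$$

A law $\nu$ satisfies $T_2(L)$ if $W_2^2(\nu',\nu)\le2L\,\mathrm{KL}(\nu'\|\nu)$ for every $\nu'$. We assume the following for some $L\ge1$.

**(H1) Smoothness.** The fields $\nabla\log g$ and $\nabla\log(pg^\varrho)$, $0\le\varrho\le1$, are $L$-Lipschitz and have norm at most $L\sqrt d$ at the origin. Also, $hL<2$ and $A_k\ge0$.

**(H2) Initialization.** The $X_0^j$ are independent standard Gaussians. The initial proposals are exchangeable, the pair $(z_1^1,z_1^2)$ satisfies $T_2(L)$, and
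$$
\mathbb E|z_1^1|^2\le Ld,\qquad\mathbb E|z_1^1-z_1^2|^2\ge d/L.
$$

**(H3) Persistence.** Either $p$ and $g$ factor over coordinates, or the schedule satisfies
$$
\gamma_{k-1,k-1}(2-\Lambda_{k-1,k})>\sum_{i\le k-2}\gamma_{k-1,i}\,(\Lambda_{ik}-2)_+\,\lambda_{i,k-1}^{-2}
\qquad(2\le k\le K), \tag{6}
$$
where $\Lambda_{il}=(1+hL/2)^{n_{i+1}+\dots+n_l}$ and $\lambda_{il}=(1-hL/2)^{n_{i+1}+\dots+n_l}$.

No log-concavity is required. The first alternative in (H3) includes the diagonal Gaussian prior and arctangent likelihood of Zhang et al.

Condition (H2) holds for independent draws from a Gaussian with mean $O(\sqrt d)$ and covariance bounded above and below. It also permits fitting the prior to the initial proposals. Take $M\ge4$ independent draws from a diagonal Gaussian and condition on their coordinatewise sample means and variances. A coordinate of the ensemble with sample variance $v$ is then uniform on a sphere of Ricci curvature $(M-3)/(Mv)$. It therefore satisfies $T_2(4v)$ (Otto and Villani, 2000). Hence (H2) holds if the sample variances lie in $[1/L,L/4]$ and the sample mean has squared norm at most $Ld/2$.

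**Theorem 2 (single-lineage endpoint law).** *Assume (H1)–(H3) and $2\le M\le e^d$. Suppose either $M\ge2J$, in which case set $\kappa=1$, or $M=J$, in which case set $\kappa=J$. Then*
$$
W_2\big(\mathcal L(X_K),\mathcal L(\bar X)\big)\le C\sqrt\kappa\,(d\log M)^{1/4}.
$$
*The constant depends only on $L$ and the schedule. Consequently, for every target $q_\star$ with a finite second moment,*
$$
\frac1{\sqrt d}\Big|W_2(\mathcal L(X_K),q_\star)-W_2(\mathcal L(\bar X),q_\star)\Big|
\le C\sqrt\kappa\left(\frac{\log M}d\right)^{1/4}. \tag{7}
$$

Estimate (7) is two-sided. For $M\ge2J$, it determines the per-coordinate error asymptotically throughout the range $\log M=o(d)$.

The proof is in Appendix B. The conditional weights concentrate on one proposal, and the next Euler step gives that proposal an advantage of order $d$ in log weight. Guided stratified resampling then keeps one of its descendants. Selecting the resulting lineage costs at most $K\log M$ in relative entropy.

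### 4.3 Comparing the output with the posterior

We use the schedule family of Zhang et al.:
$$
a_\tau=1-(1-\epsilon_a)\tau,\qquad\sigma_\tau^2=\epsilon_b+(1-\epsilon_b)\tau.
$$
The grid is uniform in $\log(a_\tau^2/\sigma_\tau^2)$, the coefficients are (2), and each move has three Langevin steps. For an integer $u$, choose
$$
K=4u^3,\qquad\epsilon_a=e^{-u^2},\qquad\epsilon_b=e^{-2u^2},\qquad h=\frac1{3Lu^2}. \tag{8}
$$

**Corollary 3 (accurate samples from inaccurate scores).** *Assume (H2) and the conditions on $p,g$ in (H1). Let $p$ be $L^{-1}$-strongly log-concave and $g$ log-concave; neither needs to factor. Let $M,J,\kappa$ be as in Theorem 2. For $u\ge u_0(L)$, schedule (8) gives*
$$
\frac{W_2(\mathcal L(X_K),\pi)}{\sqrt d}\le\frac{C_L}{\sqrt u}+\mathcal R,\qquad
\frac{\mathcal S}{\sqrt d}\ge\frac1{\sqrt{96L}}-\mathcal R,\qquad
\mathcal R=C_{L,u}\sqrt\kappa\left(\frac{\log M}d\right)^{1/4}.
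$$

Thus $K=O_L(\varepsilon^{-6})$ stages give per-coordinate error $\varepsilon$ whenever $\kappa^2\log M\le c_{L,\varepsilon}d$. This includes $M=J=20$ for all large $d$. In the same range, the right side of (4) is at least $\sqrt{d/(400L)}$, however small $\varepsilon$ is. Appendix C gives the proof.

## 5 Solvable Examples

### 5.1 Testing the rate in the number of proposals

Take $d=1$, $K=2$, $g\equiv1$ and $X_0\sim\mathcal N(0,1)$. Put all initial proposals at $1$, and let $Q_2$ draw a uniform sign. Then $X_1=Y_1$ is Gaussian with mean $B_1>0$.

Let $T=\tanh(a_2X_1/\sigma_2^2)$, and let $\epsilon$ be the average of the $M$ signs. It is symmetric, independent of $X_1$, and has variance $1/M$. We have $D_2^R(X_1)=T$ and $D_2=(T+\epsilon)/(1+T\epsilon)$. Averaging over $\pm\epsilon$ gives
$$
T-\mathbb E[D_2\mid X_1]=T(1-T^2)\,\mathbb E_\epsilon\frac{\epsilon^2}{1-T^2\epsilon^2}.
$$
This is odd in $X_1$ and is at least $T(1-T^2)/M$ for $X_1>0$. The density of $X_1$ is larger at $x$ than at $-x$ for $x>0$. Therefore
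$$
W_2(\mathcal L(X_2),\mathcal L(Y_2))\ge\mathbb EY_2-\mathbb EX_2\ge c/M.
$$
On the other hand, $|D_2-T|\ge|\epsilon|(1-T^2)/2$, so $\mathcal S\ge cM^{-1/2}$. Theorem 1 has the exact order here, and (4) loses a factor $\sqrt M$.

### 5.2 Testing the exponent of the dimension

Take $K=J=1$, $M=2$, $A_1\ge0$ and $g\equiv1$, with independent standard Gaussian proposals $z^1,z^2$. The log ratio of the conditional weights is
$$
\frac{a_1}{\sigma_1^2}\Big\langle X_0-\frac{a_1}2(z^1+z^2),\,z^1-z^2\Big\rangle.
$$
Given $z^1-z^2$, it is a centered Gaussian with standard deviation proportional to $|z^1-z^2|$. Both weights therefore lie in $[1/3,2/3]$ with probability at least $c/\sqrt d$.

Let $v=A_1^2+B_1^2+\alpha_1$, so that $\bar X\sim\mathcal N(0,vI)$. Outside an event of probability $Ce^{-cd}$, the Gram matrix of $X_0,z^1,z^2,\xi_1$ divided by $d$ is within a small fixed distance of the identity. When both weights lie in $[1/3,2/3]$, their squares sum to at most $5/9$. For large $d$, it follows that $|X_1|^2\le(v-B_1^2/3)d$ with probability at least $c/\sqrt d$. Hence
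$$
W_2(\mathcal L(X_1),\mathcal L(\bar X))\ge\big\||X_1|-\sqrt{vd}\big\|_2-\big\||\bar X|-\sqrt{vd}\big\|_2\ge cd^{1/4}-C.
$$
The exponent of $d$ in Theorem 2 cannot be lowered.

### 5.3 Computing the error for product models

Suppose the model in Theorem 2, including the initial ensemble, is a product of $d$ identical scalar models. Then $\mathcal L(\bar X)=\bar\nu^{\otimes d}$ and $\pi=\pi_1^{\otimes d}$. If $\pi_1$ has a second moment and $\kappa^2\log M=o(d)$, additivity of $W_2^2$ and (7) give
$$
d^{-1/2}W_2(\mathcal L(X_K),\pi)\longrightarrow W_2(\bar\nu,\pi_1).
$$

For example, let $p=\mathcal N(0,I)$, $g\equiv1$ and $h\le1$. Draw the proposals independently from the stationary law of the Langevin step. With $t_i=n_1+\dots+n_i$, the law $\bar\nu$ is a centered Gaussian with variance
$$
\frac1{1-h/4}\sum_{i,l}\gamma_{Ki}\gamma_{Kl}(1-h/2)^{|t_i-t_l|}+\frac{\mathbb E|N_K|^2}d.
$$
Adding Langevin steps can only lower this variance, although each step preserves the law of the chain.

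## 6 Discussion and conclusion

The appropriate reference for AECSF depends on the size of the ensemble relative to the dimension. At fixed dimension, the output approaches the numerical reference at rate $1/M$. In high dimension it approaches the time average (5), which is the output of the same algorithm with one proposal. The schedule then determines the leading error of an individual member.

These results concern one cycle, unclipped scores and the law of one output member. Their constants depend on the schedule and are not numerical guarantees for the published experiments. Theorem 2 requires $hL<2$ and does not cover standardized reverse initialization or an arbitrary fixed forecast ensemble. The optimal dependence on $J$ and $\log M$ remains open.

## Appendix A. Proving the rate at fixed dimension

By convexity of total variation and $W_2^2$, it suffices to treat member $j=1$.

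**Removing the feedback.** Define a hybrid system in which particle 1 uses $D_k^R$ in place of $D_k^1$. Everything else runs unchanged, including the contribution of particle 1 to resampling. Its path is then $Y^1$. Expectations in this appendix refer to the hybrid system.

Let $\mathcal G$ be generated by all $X_0^j$ and $\xi_k^j$. The path $Y^1$ is $\mathcal G$-measurable, while the resampling and move noises are independent of $\mathcal G$. Set
$$
T_j=1+|X_0^j|+\sum_k|\xi_k^j|,\qquad\Theta=T_1+\frac1J\sum_jT_j.
$$
By Jensen's inequality, every exponential moment of $\Theta$ is bounded uniformly in $J$.

All conditional means lie in the ball, so $|X_k^j|\le CT_j$. The ratio of any two values of $\phi_k(X_{k-1}^j,\cdot)$ on the ball is therefore at most $e^{CT_j}$. Hence $r_k^{jm}\ge e^{-CT_j}\omega_k^m$, and Jensen's inequality gives
$$
s_k^m\ge e^{-C\Theta}\omega_k^m. \tag{9}
$$

**Unnormalized weights.** Set $U_1^m=1/M$. If slot $\ell$ has parent $m$, set $U_k^\ell=U_{k-1}^mG_k(z_{k-1}^m)/(Ms_k^m)$, omitting the denominator when there is no resampling. Then $W_k\propto U_k$. Write $\widehat\Gamma_k=\sum_mU_k^m\delta_{z_k^m}$.

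At a resampling stage, $U_k^\ell=\widehat\Gamma_{k-1}(G_k)\,\omega_k^m/(Ms_k^m)$. Induction using (9) gives $\max_mU_k^m\le e^{C\Theta}/M$.

Condition on $\mathcal G$ and the earlier stages. Under resampling, parent $m$ has $Ms_k^m$ children on average. With or without resampling, $\widehat\Gamma_k(f)$ thus has conditional mean $\widehat\Gamma_{k-1}(G_kQ_kf)$. It is a sum of $M$ conditionally independent terms, each bounded by $e^{C\Theta}\|f\|_\infty/M$. Iterating over the stages gives
$$
\mathbb E[\widehat\Gamma_k(f)\mid\mathcal G]=\Gamma_k(f),\qquad
\operatorname{Var}(\widehat\Gamma_k(f)\mid\mathcal G)\le\frac{e^{C\Theta}\|f\|_\infty^2}M. \tag{10}
$$
The function $f$ may depend on $\mathcal G$.

**Bias of the conditional mean.** Let $E_k=D_k^1-D_k^R(X_{k-1}^1)$, so that $|E_k|\le2R$. Normalize $F=F_k(Y_{k-1}^1,\cdot)$ by $\Gamma_k(F)=1$. Since $\Gamma_k(1)\ge e^{-R}$, we have $F\le e^{C\Theta}$ on the ball. The definition of $D_k^1$ gives
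$$
E_k=\widehat\Gamma_k\big(F\,[z-D_k^R(Y_{k-1}^1)]\big)+E_k\big(1-\widehat\Gamma_k(F)\big).
$$
Applying (10) and $|E_k|\le2R$ bounds the conditional second moment of $E_k$. The first term has conditional mean zero, and Cauchy–Schwarz then bounds the mean of the second. Thus
$$
\mathbb E[|E_k|^2\mid\mathcal G]+\big|\mathbb E[E_k\mid\mathcal G]\big|\le e^{C\Theta}/M. \tag{11}
$$

**Restoring the feedback.** The actual system is obtained from the hybrid by replacing $\xi_k^1$ recursively with $\xi_k'=\xi_k^1+B_k\alpha_k^{-1/2}E_k$. The shift is known before $\xi_k^1$ is drawn. The modified inputs therefore have density $e^V$ with respect to the hybrid inputs, where
$$
V=\sum_k\Big(\frac{B_k}{\sqrt{\alpha_k}}\langle\xi_k^1,E_k\rangle-\frac{B_k^2}{2\alpha_k}|E_k|^2\Big).
$$
We have $|V|\le C\Theta\sum_k|E_k|\le C'\Theta$ and $|e^V-1-V|\le V^2e^{|V|}$. Since $\xi_k^1$ is $\mathcal G$-measurable, (11) implies
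$$
\big|\mathbb E[e^V\mid\mathcal G]-1\big|\le e^{C\Theta}/M.
$$
By conditional Jensen, the $\chi^2$-divergence of the law of $(X_0^1,\xi'_{1:K})$ from that of $(X_0^1,\xi^1_{1:K})$ is at most $C/M^2$.

The reference recursion maps these two inputs to the actual path and the reference path, respectively. This proves the total variation bound.

That recursion is $C$-Lipschitz, because $\nabla D_k^R$ is $a_k/\sigma_k^2$ times a covariance matrix of norm at most $R^2$. The standard Gaussian satisfies $T_2(1)$ (Talagrand, 1996). Applying this conditionally on $X_0^1$ and using $\mathrm{KL}\le\chi^2$ proves the $W_2$ bound. ∎

## Appendix B. Reducing the ensemble to one lineage

Constants in this appendix depend only on $L$ and the schedule.

### B.1 Constructing all possible lineages

Generate the Langevin noises of every slot at every stage in advance. For an index sequence $\mathbf m=(m_1,\dots,m_K)$, let $Z^{\mathbf m}$ start at $z_1^{m_1}$ and use the noises of slot $m_k$ at stage $k$. Shorter sequences define shorter paths. Each $Z^{\mathbf m}$ has the law of $Z$, and the whole family is independent of the reverse noises. Every actual lineage is one of these paths. Put
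$$
\bar X_k^{j,\mathbf m}=\sum_{i\le k}\gamma_{ki}Z_i^{\mathbf m}+N_k^j,\qquad R_*=\max_{\mathbf m,k}|Z_k^{\mathbf m}|.
$$

We use three standard facts (Gozlan and Léonard, 2010):

- Products of $T_2(L)$ laws satisfy $T_2(L)$.
- An $\ell$-Lipschitz image of such a law satisfies $T_2(\ell^2L)$.
- Under $T_2(L)$, a 1-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-t^2/(2L)}$.

Consequently, each triple $(Z^{\mathbf m},Z^{\mathbf m'},N^j)$ satisfies $T_2(C)$. Its $L^2$ norm is at most $C\sqrt d$, by (H2) and the linear growth of the drifts. Since $\log M\le d$, a union bound gives a constant $C_1$ with
$$
\mathbb E\big[(1+R_*^2)\,\mathbf 1\{R_*>C_1\sqrt d\}\big]\le Ce^{-d}. \tag{12}
$$
We also use the Gaussian maximal inequality. If $\xi$ is standard Gaussian and independent of $(v_1,\dots,v_n)$, then
$$
\mathbb E\max_i|\langle\xi,v_i\rangle|\le\sqrt{2\log(2n)}\;\mathbb E\max_i|v_i|. \tag{13}
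$$

### B.2 Showing that the conditional weights concentrate

Using auxiliary randomness, draw an index $\iota_k^j$ from the weights $(c_k^{jm})_m$. These draws do not affect the algorithm.

**Lemma B.1.** *If $k=1$ or $k<K$, then $\mathbb E|D_k^j-z_k^{\iota_k^j}|^2\le C\sqrt{d\log M}$.*

*Proof.* Drop $j,k$ from the weights and locations. The left side is $\mathbb E\mathcal V$, where
$$
\mathcal V=\tfrac12\sum_{m,m'}c^mc^{m'}|z^m-z^{m'}|^2
$$
is the trace of the weighted covariance. At $k=1$, Gaussian integration by parts in $X_0^j$ gives $\mathbb E\langle X_0^j,D_1^j\rangle=(a_1/\sigma_1^2)\mathbb E\mathcal V$. The claim follows from (12) and (13).

Let $2\le k<K$. Write $X_{k-1}^j=x^0+\sqrt{\alpha_{k-1}}\,\xi$ with $\xi=\xi_{k-1}^j$, and set $\psi=\log F_k(X_{k-1}^j,\cdot)$. Let $\zeta^m$ be the last Langevin noise of slot $m$ at stage $k$. Neither $W_k$ nor $X_{k-1}^j$ depends on it. Integration by parts in $\zeta^m$ gives
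$$
\mathbb E\sum_mc^m\langle\xi,\zeta^m\rangle
=\sqrt h\,\mathbb E\sum_mc^m(1-c^m)\langle\xi,\nabla\psi(z^m)\rangle. \tag{14}
$$
The left side is at most $\mathbb E\max_m\langle\xi,\zeta^m\rangle\le\sqrt{2d\log M}$. On the right,
$$
\nabla\psi(z)=\frac{a_k\sqrt{\alpha_{k-1}}}{\sigma_k^2}\,\xi+v(z),\qquad
v(z)=(1-\varrho_k)\nabla\log g(z)+\frac{a_k}{\sigma_k^2}(x^0-a_kz).
$$
Each $v(z^m)$ belongs to the family $(v(Z_k^{\mathbf m}))_{\mathbf m}$. This family is independent of $\xi$, has at most $M^K$ elements, and has expected maximal norm at most $C\sqrt d$. By (13), its contribution to (14) is at most $C\sqrt{d\log M}$ in absolute value.

Set $\chi=\sum_mc^m(1-c^m)\in[0,1]$. We have shown that $\mathbb E[\chi|\xi|^2]\le C\sqrt{d\log M}$. Since $\mathbb E\big||\xi|^2-d\big|\le\sqrt{2d}$, also $d\,\mathbb E\chi\le C\sqrt{d\log M}$. Finally $\mathcal V\le2R_*^2\chi$, and (12) completes the proof. ∎

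### B.3 Bounding the advantage of the followed lineage

For $k\ge2$, $l\in\{k-1,k\}$ and a path $z=(z_1,\dots,z_l)$, define
$$
S_{kl}(x,z)=\sum_{i=2}^k\log G_i(z_{i-1})+\mathbf 1_{l=k}(1-\varrho_k)\log g(z_l)-\frac{|x-a_kz_l|^2}{2\sigma_k^2}.
$$
Evaluate this at $X_{k-1}^j$ and the lineage of a proposal $m$ from stage $l$. Add $-\log s$ for each resampling selection along that lineage. Up to a term independent of $m$, the result is $\log r_k^{jm}$ when $l=k-1$ and $\log c_k^{jm}$ when $l=k$.

Call two sequences of length $l$ *separated* if, for some $t\le k-1$, they agree before stage $t$ and differ at every stage from $t$ to $l$. Actual lineages with different indices at stage $k-1$ are separated.

**Lemma B.2.** *There are $\mu,c>0$ such that, for all $j,k,l$ and separated $\mathbf m,\mathbf m'$, the gap*
$$
H=S_{kl}(\bar X_{k-1}^{j,\mathbf m},Z^{\mathbf m})-S_{kl}(\bar X_{k-1}^{j,\mathbf m},Z^{\mathbf m'})
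$$
*satisfies $\Pr(H\le2\mu d)\le e^{-cd}$.*

*Proof.* Put $\Delta_i=Z_i^{\mathbf m}-Z_i^{\mathbf m'}$. The two paths are exchangeable and independent of $N^j$. Their likelihood terms and squared norms cancel in expectation, leaving
$$
\mathbb EH=\frac{a_k}{2\sigma_k^2}\sum_{i\le k-1}\gamma_{k-1,i}\,\mathbb E\langle\Delta_i,\Delta_l\rangle. \tag{15}
$$
Also $\mathbb E|\Delta_{k-1}|^2\ge\min(2h,1/L)\,d$. For $k=2$ this follows from (H2). Otherwise the paths use independent Langevin noises at stage $k-1$.

Let $\Phi(z)=\mathbb E[Z_l\mid Z_i=z]$. Conditioning at stage $i$ gives
$$
\mathbb E\langle\Delta_i,\Delta_l\rangle=\mathbb E\big\langle\Delta_i,\Phi(Z_i^{\mathbf m})-\Phi(Z_i^{\mathbf m'})\big\rangle.
$$
The map $\Phi$ is an average of compositions of maps $z\mapsto z+\frac h2b(z)+\text{const}$, with each $b$ being $L$-Lipschitz.

If $p$ and $g$ factor, these compositions act coordinatewise with slopes at least $\lambda_{il}>0$. Then $\mathbb E\langle\Delta_i,\Delta_l\rangle\ge\lambda_{il}\mathbb E|\Delta_i|^2$. Every term of (15) is nonnegative, and the last is at least $cd$.

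In general, each composition minus the identity is $(\Lambda_{il}-1)$-Lipschitz. Hence
$$
\mathbb E\langle\Delta_i,\Delta_l\rangle\ge(2-\Lambda_{ik})\,\mathbb E|\Delta_i|^2.
$$
A drift step multiplies distances by at least $1-hL/2$, and the noise difference is centered given the past. Thus $\mathbb E|\Delta_i|^2\le\lambda_{i,k-1}^{-2}\mathbb E|\Delta_{k-1}|^2$. The sum in (15) is therefore at least $\mathbb E|\Delta_{k-1}|^2$ times the difference between the two sides of (6). In both cases, $\mathbb EH\ge4\mu d$ for some $\mu>0$.

We finish with Marton's concentration argument. As a function of the two paths and $N_{k-1}^j$, the gap $H$ has a $C$-Lipschitz gradient of $L^2$ norm at most $C\sqrt d$. Suppose $\Pr(H\le2\mu d)=e^{-y}>0$. Conditioning on this event has relative entropy $y$, so it moves the law of these variables by at most $C\sqrt y$ in $W_2$. Taylor's formula along an optimal coupling gives $2\mu d\le C(\sqrt{dy}+y)$. Therefore $y\ge cd$. ∎

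### B.4 Following the lineage through resampling

Fix $j$ and write $\boldsymbol\iota=(\iota_1^j,\dots,\iota_K^j)$. We prove that
$$
\mathbb E\big|X_K^j-\bar X_K^{j,\boldsymbol\iota}\big|^2\le C\kappa\sqrt{d\log M}. \tag{16}
$$
Choose a small $\eta\in(0,\mu/4]$, specified below, and then a small $c_0\in(0,\eta)$. By (3), the difference in (16) is always at most $CR_*$ in norm. If $\log M>c_0d$, the claim follows from (12). We may therefore assume $J\le M\le e^{c_0d}$.

**A good event.** Let $\mathcal J=\{j\}$ if $M\ge2J$, and $\mathcal J=\{1,\dots,J\}$ if $M=J$. Thus $|\mathcal J|=\kappa$. Let $\mathcal E$ be the event that the following hold.

1. $R_*\le C_1\sqrt d$, and every gap in Lemma B.2 exceeds $2\mu d$.
2. Every parent draw and every auxiliary index draw returns an outcome whose conditional probability is at least $e^{-\eta d}$.
3. $|D_k^{j'}-z_k^{\iota_k^{j'}}|\le\eta\sqrt d$ for all $j'\in\mathcal J$ and $k<K$.

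There are at most $2JKM^{2K}$ gaps. There are at most $K(M+J)$ draws, each with $M$ possible outcomes. For small $c_0$, conditions 1 and 2 therefore fail with probability at most $Ce^{-cd}$. Lemma B.1 and Markov's inequality handle condition 3, giving
$$
\Pr(\mathcal E^c)\le C\kappa\sqrt{(\log M)/d}. \tag{17}
$$

We claim that on $\mathcal E$, the index $\iota_k^{j'}$ is a child of $\iota_{k-1}^{j'}$ for every $j'\in\mathcal J$ and $k\ge2$. Assume this through stage $k-1$.

**Transferring the gaps to the actual weights.** Fix $j'\in\mathcal J$ and let $\mathbf m=(\iota_1^{j'},\dots,\iota_{k-1}^{j'})$. This is an actual lineage, so (3) and condition 3 give
$$
|X_{k-1}^{j'}-\bar X_{k-1}^{j',\mathbf m}|\le C\eta\sqrt d.
$$
The difference $S_{kl}(x,z)-S_{kl}(x,z')$ is affine in $x$, with slope at most $CR_*$. Replacing $\bar X_{k-1}^{j',\mathbf m}$ by $X_{k-1}^{j'}$ thus changes a gap by at most $C\eta d$.

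A slot selects parent $m$ with probability at most $Ms^m$. By condition 2, every selected parent has $e^{-2\eta d}\le s^m\le1$. The resampling corrections therefore change a gap by at most $2K\eta d$. Choose $\eta$ so that these two changes total at most $\mu d$. Each actual log-weight gap in favor of this lineage then exceeds $\mu d$.

**Survival.** Without resampling, $\iota_{k-1}^{j'}$ has a child automatically. Otherwise, the gaps with $l=k-1$ show that $r_k^{j'}$ gives it mass at least $1-\epsilon$, where $\epsilon=Me^{-\mu d}$.

If $M\ge2J$, its interval has length at least $2-2\epsilon$. That interval either contains a stratum or meets at most two strata. In both cases it covers all but $\epsilon$ of some stratum.

If $M=J$, the bound on $r_k^{j'}$ holds for every reverse particle. The right endpoint of interval $m$ is then within $M\epsilon$ of the integer $\#\{j':\iota_{k-1}^{j'}\le m\}$. The interval of each followed proposal therefore covers all but $2M\epsilon$ of some stratum.

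In either case, any other outcome in that stratum has probability at most $2M\epsilon\le M^3e^{-\mu d}<e^{-\eta d}$. Condition 2 forces the stratum to select $\iota_{k-1}^{j'}$.

**Continuation.** Compare a child of $\iota_{k-1}^{j'}$ with any proposal that has a different parent. The gap with $l=k$ shows that the latter has conditional weight at most $e^{-\mu d}$. Condition 2 prevents it from being drawn as $\iota_k^{j'}$. This completes the induction.

On $\mathcal E$ we now have
$$
X_K^j-\bar X_K^{j,\boldsymbol\iota}=\sum_k\gamma_{Kk}\big(D_k^j-z_k^{\iota_k^j}\big).
$$
Lemma B.1 bounds every term except the one with $k=K\ge2$. There is no move at that stage, so all children of $\iota_{K-1}^j$ have the same location. On $\mathcal E$, this term is therefore at most $CR_*Me^{-\mu d}\le C$. The complement of $\mathcal E$ contributes at most
$$
C\,\mathbb E[R_*^2\mathbf 1_{\mathcal E^c}]\le Cd\Pr(\mathcal E^c)+C
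$$
by (12). Now (17) proves (16).

### B.5 Removing the selection

For every measurable set $A$,
$$
\Pr(\bar X_K^{j,\boldsymbol\iota}\in A)\le\sum_{\mathbf m}\Pr(\bar X_K^{j,\mathbf m}\in A)=M^K\Pr(\bar X\in A).
$$
The selected output therefore has relative entropy at most $K\log M$ with respect to $\mathcal L(\bar X)$. That law satisfies $T_2(C)$, so the $W_2$ distance between the two is at most $C\sqrt{\log M}\le C(d\log M)^{1/4}$. Combining this with (16) and averaging over $j$ proves Theorem 2. ∎

## Appendix C. Bounding the distance to the posterior

Throughout, $u\ge u_0(L)$, and $C_L$ depends only on $L$.

### C.1 Checking the schedule

Put $x_k=a_{k+1}/a_k-1$ and $y_k=1-\sigma_{k+1}^2/\sigma_k^2$. These are nonnegative, and (8) gives $(1+x_k)^2/(1-y_k)=e^{1/u}$. Hence $2x_k+y_k=u^{-1}+O(u^{-2})$. Since $a_\tau$ and $\sigma_\tau^2$ are affine, (2) becomes
$$
A_k=1-x_k-y_k>0,\qquad B_k=a_k(2x_k+y_k),\qquad\alpha_k=\sigma_k^2(2x_k+y_k).
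$$
In particular, $A_ka_k+B_k=a_{k+1}$. With $e_k=B_k/a_{k+1}\in[1/(2u),2/u]$, we obtain
$$
\gamma_{ki}=a_{k+1}\,e_i\prod_{l=i+1}^k(1-e_l). \tag{18}
$$

We have $\Lambda_{ik}\le e^{(k-i)/(2u^2)}$ and $\lambda_{i,k-1}^{-2}\le e^{2(k-i)/u^2}$. A term on the right of (6) therefore vanishes unless $k-i>u^2$. After division by $a_k$, the left side of (6) is at least $1/(4u)$, and the right side is at most
$$
\frac2u\sum_{n>u^2}e^{-(n-1)/(2u)+3n/u^2}=O(e^{-u/4}).
$$
Thus (H1) and (H3) hold, and Theorem 2 applies.

### C.2 Estimating the single-lineage error

Write $N_k\sim\mathcal N(0,v_kI)$, with $v_0=1=\sigma_1^2$. For nonnegative $x,y$ with $x+y\le1/2$,
$$
2(1-x-y)^2+2x+y\le2(1-y).
$$
Induction gives $v_k\le2\sigma_{k+1}^2$, so $\|N_K\|_2\le\sqrt{2\epsilon_bd}$.

Let $P_k$ be one Langevin step at stage $k$. We use the usual synchronous coupling (see Dalalyan, 2017). It has three ingredients:

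- The drift map is $(1-h/(2L))$-Lipschitz.
- We have $b_k-\nabla\log\pi=-\theta_k\nabla\log g$. Strong log-concavity and (H1) bound the $L^2(\pi)$ norms of $z$, $\nabla\log g$ and $\nabla\log\pi$ by $C_L\sqrt d$.
- Over time $s\le h$, the stationary Langevin diffusion for $\pi$ moves by at most $C_L\sqrt{sd}$ in $L^2$. Freezing its drift for time $h$ thus costs at most $C_Lh^{3/2}\sqrt d$.

Together these give, for any law $\nu$,
$$
W_2(\nu P_k,\pi)\le\Big(1-\frac h{2L}\Big)W_2(\nu,\pi)+C_Lh(\theta_k+\sqrt h)\sqrt d. \tag{19}
$$
In particular, the chain has $L^2$ norm at most $C_L\sqrt d$ at every step.

For $k>K-u^3$, we have $\theta_k\le\sigma_k^2\le\epsilon_be^{u^2}=e^{-u^2}$. These stages contain $3(u^3-1)$ Langevin steps, with total contraction factor at most $e^{-u/(4L^2)}$. Iterating (19) over them gives
$$
W_2(\mathcal L(Z_K),\pi)\le C_L\sqrt d/u.
$$

Set $t=3h(K-i)$. Summing the drift and noise increments, and also using the uniform moment bound, gives
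$$
\|Z_K-Z_i\|_2\le C_L\sqrt d\,\min\{1,t+\sqrt t\}\le C_L\sqrt{d(K-i)}/u.
$$
By (18), $\sum_i\gamma_{Ki}\sqrt{K-i}=O(\sqrt u)$ and $0\le1-\sum_i\gamma_{Ki}\le e^{-2u^2}$. Hence $\|\bar X-Z_K\|_2\le C_L\sqrt{d/u}$. Theorem 2 now gives the first inequality of Corollary 3.

### C.3 Bounding the accumulated score error from below

Fix $Z_1=z$ and regard $\Psi=\sum_i\gamma_{Ki}Z_i$ as a Lipschitz function of the Langevin noises. Consider a noise $\zeta$ at a stage $k$ with $u^2/4\le K-k\le u^2/2$. There are at least $u^2/2$ such noises.

For $i\ge k$, the derivative $h^{-1/2}\partial_\zeta Z_i$ is almost everywhere within $\Lambda_{k-1,K}-1\le1/2$ of the identity in operator norm. By (18), $\sum_{i\ge k}\gamma_{Ki}\ge1-e^{-u/8}\ge1/2$. Integration by parts therefore gives
$$
\mathbb E\langle\zeta,\Psi\rangle=\mathbb E\operatorname{tr}\partial_\zeta\Psi\ge\sqrt h\,d/4.
$$
The random vectors $\zeta/\sqrt d$ are centered and orthonormal in $L^2$. Bessel's inequality yields, for every $z$,
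$$
\mathbb E|\Psi-\mathbb E\Psi|^2\ge\frac{u^2}2\cdot\frac{hd}{16}=\frac d{96L}. \tag{20}
$$

Condition on the initial proposals, $X_0^j$ and $\xi_{1:K}^j$. This fixes $Y_K^j$ and $N_K^j$. For each $\mathbf m$, the distance $|\bar X_K^{j,\mathbf m}-Y_K^j|$ is a $C_{L,u}$-Lipschitz function of Gaussian noises. By (20), its second moment is at least $d/(96L)$. Gaussian concentration and a union bound over the $M^K$ sequences give
$$
\mathbb E\min_{\mathbf m}|\bar X_K^{j,\mathbf m}-Y_K^j|\ge\sqrt{\frac d{96L}}-C_{L,u}\sqrt{\log M}.
$$
Combining this with (16) and (4),
$$
\mathcal S\ge\|X_K-Y_K\|_2\ge\sqrt{\frac d{96L}}-C_{L,u}\sqrt\kappa\,(d\log M)^{1/4}.
$$
This proves the second inequality of Corollary 3. ∎
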